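# How Many Grades Does Non-Monotonicity Need? Representation Theorems for Propositional $Log_A\mathbf G$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graded logic $Log_A\mathbf G$ of Ehab and Ismail resolves conflicts by discarding the weakest members of minimal inconsistent sets, called kernels. We determine which inference relations its finite propositional theories induce, under the free valuation and with hidden atoms allowed. All of them meet some basic closure and consistency conditions. For theories whose gradings are *de dicto* and unnested, the remaining conditions depend on the number of grades. One grade gives exactly the preferential relations. Two grades give those satisfying Or and a rule that exceptional cases are not expected. Three grades give those satisfying Or, and further grades add nothing. With *de re* grading only the basic conditions remain. We also treat kernels that are minimal relative to the certain knowledge, for which de dicto inference is the free or non-defeated inference of belief bases. The hierarchy then stops at two grades, and we characterize both of its levels. In this variant the worst-case number of hidden atoms needed for $k$ visible ones is $2^k\pm O(k)$ with one grade, $k+O(1)$ with two, and $\log_2k\pm O(1)$ with any fixed larger number.

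## 1 Introduction

Non-monotonic formalisms are often compared through the inference relations they generate. One fixes a background theory, writes $\alpha\mathrel{|\!\sim}\beta$ when adding $\alpha$ to it yields $\beta$, and asks which rules this relation obeys. The model for such an analysis is the theorem of Kraus, Lehmann and Magidor that preferential models generate exactly the relations of system P [3].

In $Log_A\mathbf G$ [1, 2], the term $\mathbf G(\phi,d)$ says that $\phi$ has grade $d$. Ehab and Ismail [1] propose this logic as a common framework for non-monotonicity, and report that it subsumes possibilistic logic and the relations satisfying Makinson's rationality postulates. They count it as an advantage that a rule can be graded *de re*, as $\alpha\supset\mathbf G(\beta,d)$, as well as *de dicto*, as $\mathbf G(\alpha\supset\beta,d)$. We ask what each additional grade contributes, and what de re grading contributes that no number of grades can.

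We answer both questions for finite propositional theories under the free valuation. Theories may use hidden atoms, and their size is unrestricted. Our de dicto theories have no nested gradings. We cover two readings of kernels: the *absolute* one that is defined in [1], and a *relative* one that fits a worked example there. Every induced relation is *basic* (Definition 3.1). The table gives the exact further conditions, which are defined in Section 3.

| Theories | Absolute kernels | Relative kernels |
|---|---|---|
| de dicto, one grade | Or and Cautious Monotony | core-determined |
| de dicto, two grades | Or and Exception | coherent |
| de dicto, three or more grades | Or | coherent |
| de re allowed | none | none |

With relative kernels a third grade adds no relations, but we show that it reduces the worst-case number of hidden atoms exponentially.

Discarding the weakest members of kernels goes back to the safe contraction of Alchourrón and Makinson [4]. Representation theorems are known for safe contraction of deductively closed theories [5], and for kernel contraction with arbitrary incision functions [6]. With relative kernels, one-grade inference is the free consequence of Benferhat, Dubois and Prade [7], or "when in doubt throw it out" [9]. With several grades it is their non-defeated consequence [8]. We know of no earlier characterization of the relations that these two methods generate with hidden atoms. Our constructions borrow from Aizerman and Malishevski [10] the decomposition of a choice function into linear orders.

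Section 2 reviews $Log_A\mathbf G$ and describes its de dicto theories semantically. Section 3 introduces the conditions on inference relations. Section 4 proves the main results, and Section 5 concludes.

## 2 $Log_A\mathbf G$

### 2.1 Theories and Graded Filters

A *theory* is a finite set of terms built from atoms by Boolean connectives and $\mathbf G(\cdot,d)$, where $d$ is a positive integer. A term without $\mathbf G$ is *non-grading*. Grades have their usual order. As in the main theorems of [1], they are fused by sum along a grading chain and by maximum across chains.

Valuations must be restricted somehow, since $\mathbf G(p,1)$ does not yield $p$ if $p$ may denote $\bot$. We use the *free valuation*. Its propositions form the free Boolean algebra on three kinds of generators:

- the atoms;
- one generator for each subterm $\mathbf G(\phi,d)$ of the theory, shared by subterms that give the same grade to the same proposition;
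- a spare generator, which is the value of the grading function on all other arguments.

This algebra is finite, so the boundedness conditions of [1] hold. The spare generator never belongs to the proper filters considered below.

Let $\mathcal T$ be the set of propositions denoted by a theory, and let $F(\mathcal T)$ be its filter of classical consequences.

**Definition 2.1.** An *absolute kernel* of a set $\mathcal Q$ of propositions is a minimal inconsistent subset of $\mathcal Q$. A *relative kernel* is a minimal subset of $\mathcal Q$ that is inconsistent with $\mathcal T$.

The next definition restates Definitions 2.8–2.11 of [1]. It makes sense for either kind of kernel.

**Definition 2.2.** Put $\mathcal F^0=F(\mathcal T)$. Given $\mathcal F^n$, let $\mathcal Q$ consist of $\mathcal F^n$ and the propositions graded by its members. Call a member of $\mathcal Q$ *graded* if some member of $\mathcal Q$ grades it.

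A kernel $\mathcal X$ of $\mathcal Q$ *eliminates* a graded $p\in\mathcal X$ if every member of $\mathcal X\setminus F(\mathcal T)$ is graded, with fused grade at least that of $p$. The members of $\mathcal Q$ that no kernel eliminates *survive*.

The *supported* propositions are the members of $F(\mathcal T)$ and, inductively, the survivors having a grading chain of survivors whose outermost link follows from supported propositions. They generate the filter $\mathcal F^{n+1}$.

**Example 2.1.** The theory $\{\mathbf G(a,2),\mathbf G(\neg a,1),\mathbf G(b,1)\}$ yields $a$ and $b$ at every positive level. Now add $a$ as a fact. With relative kernels, $b$ remains. With absolute kernels it is eliminated by $\{\neg a,\ b,\ a\vee\neg b\}$, because the last member lies in $F(\mathcal T)$.

The same pattern occurs at level 1 of Example 4.2 in [1], where the proposition playing the role of $b$ is kept. This is why we treat both readings.

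Example 2.1 also shows that, with absolute kernels, cautious monotony fails in its usual fixed-level form. The paper [1] quotes an earlier result that $Log_A\mathbf G$ obeys cautious monotony. We have not seen the precise statement of that result and do not use it.

**Observation 2.1.** Each $\mathcal F^n$ contains $F(\mathcal T)$, depends on $\mathcal T$ only through $F(\mathcal T)$, and is proper if $\mathcal T$ is consistent.

*Proof.* Only the last claim needs an argument. If $F(\mathcal T)$ and the graded survivors were jointly inconsistent, they would include a kernel. This kernel has members outside $F(\mathcal T)$, and it eliminates one of least grade among them. ∎

Fix $k$ *visible* atoms, and call all other atoms *hidden*. Let $W$ be the set of *worlds*, that is, truth assignments to the visible atoms. We identify non-grading terms over the visible atoms with subsets of $W$.

**Definition 2.3.** The relation *induced* by a consistent theory $\mathbb T$ at level $n$ is defined on $A,B\subseteq W$ by: $A\mathrel{|\!\sim}B$ iff $B$ belongs to the filter $\mathcal F^n$ of $\mathbb T\cup\{A\}$. We write $c(A)$ for the least such $B$.

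### 2.2 De Dicto Theories

A theory is *de dicto* if each of its members is non-grading or has the form $\mathbf G(\phi,d)$ with $\phi$ non-grading. If it has at most $g$ grades, we may take them from $1,\dots,g$.

Let $V$ be the set of its graded propositions, viewed as sets of assignments to all atoms. Let $d(v)$ be the fused grade of $v\in V$, and put $V_{\ge d}=\{v\in V:d(v)\ge d\}$. A *state* is an assignment satisfying the non-grading members of the theory, and its *label* is its visible part. We write $\Omega$ for the set of states and $\Omega_A$ for the set of those labelled in $A$. In this subsection all premises $A$ have $\Omega_A\neq\varnothing$.

**Definition 2.4.** A set $Y\subseteq V$ is *irredundant* if none of its members is entailed by the others. A *conflict at $A$* is a set $Y\subseteq V$ such that $\bigcap Y\cap\Omega_A=\varnothing$ and

- $Y$ is irredundant, if kernels are absolute;
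- $Y$ is minimal with this property, if kernels are relative.

A proposition $v\in V$ is *safe at $A$* if it belongs to no conflict $Y\subseteq V_{\ge d(v)}$. A state of $\Omega_A$ is *retained at $A$* if it lies in every safe proposition.

Minimal conflicts are irredundant, so they are conflicts under both readings.

**Proposition 2.1.** For a de dicto theory and any level $n\ge1$, $c(A)$ is the set of labels of the states retained at $A$.

*Proof.* Let $\mathcal T$ include the premise $A$. Grading terms are independent of the atoms, so a set $Y$ of non-grading propositions is inconsistent with $\mathcal T$ iff $\bigcap Y\cap\Omega_A=\varnothing$. At every level the graded members of $\mathcal Q$ are those of $V$, and each one that survives is supported. It therefore suffices to show that $v\in V\setminus F(\mathcal T)$ is eliminated iff it is unsafe. For relative kernels this is immediate.

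If an absolute kernel $\mathcal X$ eliminates $v$, then $\mathcal X\setminus F(\mathcal T)$ is a conflict in $V_{\ge d(v)}$ containing $v$.

Conversely, let $Y$ be such a conflict. If $\bigcap Y=\varnothing$, irredundancy makes $Y$ a kernel. Otherwise let $p$ be the complement of $\bigcap Y$, which lies in $F(\mathcal T)$. For each $y\in Y$, some assignment satisfies $Y\setminus\{y\}$ and falsifies $y$, and so satisfies $p$. Hence $Y\cup\{p\}$ is a kernel. In both cases $v$ is eliminated. ∎

From now on, the relation induced by a de dicto theory means the one at positive levels.

For states, write $s\le_dt$ if every member of $V_{\ge d}$ containing $s$ contains $t$. These preorders satisfy ${\le_1}\subseteq\dots\subseteq{\le_g}$. A state is *$d$-maximal* in $\Omega_A$ if it belongs to $\Omega_A$ and no state of $\Omega_A$ is strictly above it in $\le_d$. Write $B\sqsubseteq_dA$ if every state of $\Omega_B$ is $\le_d$ some state of $\Omega_A$.

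**Lemma 2.1.**

(a) If $v$ is safe at $A$, it contains every $d(v)$-maximal state of $\Omega_A$. With relative kernels the converse holds too.

(b) Every state of $\Omega_A$ is $\le_g$ a state of $\Omega_A$ that is retained at every $X\subseteq A$ containing its label.

(c) If $B\sqsubseteq_dA$ and $A\sqsubseteq_dB$, the same propositions of grade $d$ are safe at $A$ and at $B$. With absolute kernels, $B\sqsubseteq_dA$ alone implies that those safe at $B$ are safe at $A$.

*Proof.* (a) Put $d=d(v)$, and let $s\notin v$ be $d$-maximal. The members of $V_{\ge d}$ containing $s$ are jointly satisfiable in $\Omega_A$. By maximality they cease to be so when $v$ is added. Thus $v$ lies in a minimal conflict within $V_{\ge d}$.

Conversely, suppose $v$ lies in a minimal conflict $Y\subseteq V_{\ge d}$. Take a state of $\Omega_A$ satisfying $Y\setminus\{v\}$. Any $d$-maximal state above it lies outside $v$.

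(b) Move up within $\Omega_A$ to a $g$-maximal state, then along $\le_{g-1}$ to a $(g-1)$-maximal state, and so on. Since the preorders are nested, each move preserves the maximality already obtained. The final state is $d$-maximal for all $d$ in every $\Omega_X\subseteq\Omega_A$ containing it. Apply (a).

(c) If $B\sqsubseteq_dA$, every subset of $V_{\ge d}$ satisfiable in $\Omega_B$ is satisfiable in $\Omega_A$. Both claims follow, since irredundancy does not depend on the premise. ∎

To specify a de dicto theory, it suffices to give a finite set of labelled states and some graded subsets of it. If each label has at most $2^h$ states, we encode the states using $h$ hidden atoms and exclude all other assignments by a non-grading term.

## 3 Inference Relations

**Definition 3.1.** A relation $\mathrel{|\!\sim}$ on subsets of $W$ is *basic* if there are a function $c$ and a non-empty $U\subseteq W$ such that

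1. $A\mathrel{|\!\sim}B$ iff $c(A)\subseteq B$;
2. $c(A)=c(A\cap U)\subseteq A\cap U$;
3. $c(A)\ne\varnothing$ whenever $A\cap U\ne\varnothing$.

Thus conclusions are deductively closed, include the premise and the certain knowledge $U$, and are consistent whenever these are. We identify a basic relation with $c$ and consider only premises contained in $U$. The worlds *rejected* at $A$ are those in $r(A)=A\setminus c(A)$.

We use three rules, each shown with its equivalent in terms of $c$.

| Rule | Hypotheses | Conclusion | In terms of $c$ |
|---|---|---|---|
| Or | $\alpha\mathrel{\vert\!\sim}\gamma$ and $\beta\mathrel{\vert\!\sim}\gamma$ | $\alpha\vee\beta\mathrel{\vert\!\sim}\gamma$ | $X\subseteq A$ implies $c(A)\cap X\subseteq c(X)$ |
| Cautious Monotony | $\alpha\mathrel{\vert\!\sim}\beta$ and $\alpha\mathrel{\vert\!\sim}\gamma$ | $\alpha\wedge\beta\mathrel{\vert\!\sim}\gamma$ | $c(A)\subseteq X\subseteq A$ implies $c(X)\subseteq c(A)$ |
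| Exception | $\alpha\mathrel{\vert\!\sim}\gamma$ and $\beta\mathrel{\vert\!\sim}\alpha\wedge\neg\gamma$ | $\alpha\mathrel{\vert\!\sim}\neg\beta$ | $c(B)\subseteq r(A)$ implies $B\cap c(A)=\varnothing$ |

The basic relations satisfying Or and Cautious Monotony are the *preferential* relations of [3], apart from the inconsistent one. Exception is a familiar inference of system P: if birds normally fly, and penguins are normally birds that do not fly, then birds are normally not penguins.

**Definition 3.2.** The *core* of $Z\subseteq U$ is
$$e(Z)=Z\setminus\bigcup_{X\subseteq Z}r(X).$$
A basic relation is *coherent* if every non-empty $Z$ has a non-empty core. It is *core-determined* if, for all $A\subseteq Z\subseteq U$,

- (K1) $e(Z)\subseteq A$ implies $c(A)=c(Z)\cap A$;
- (K2) if $c(Z)$ meets $A$, then $c(Z)$ meets $e(A)$.

Or is equivalent to $e=c$, so it implies coherence. It also follows that preferential relations are core-determined. Taking $A=Z$ in (K2) shows that core-determined relations are coherent.

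Call a linear order $L$ on $U$ *admissible* if $\min_LX\in c(X)$ for every non-empty $X$. Then $\min_LZ\in e(Z)$ for every non-empty $Z$. By the next lemma, coherence is therefore equivalent to the existence of an admissible order. It is a form of Adams's consistency condition [11].

For $A\subseteq U$, let $\overline A$ be the set of worlds $w$ such that, in every admissible order, some member of $A$ equals or precedes $w$. Closures of this kind appear in [13], and the procedure in the following proof is essentially Pearl's tolerance ordering [12].

**Lemma 3.1.** Let $c$ be coherent and $A\subseteq U$. Then $e(\overline A)\subseteq A\subseteq\overline A$, and $\overline A$ is a final segment of some admissible order $L_A$. If $A\neq\varnothing$, this segment can be made to begin with any chosen member of $e(\overline A)$.

*Proof.* List the worlds one at a time, always choosing from the core of the set not yet listed. By coherence every partial list can be completed, and every complete list is admissible.

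Begin by choosing worlds outside $A$ for as long as possible. The remaining set $Z$ satisfies $e(Z)\subseteq A\subseteq Z$. Any completion of the list shows that $\overline A\subseteq Z$. If $Z\ne\varnothing$, every admissible $L$ has $\min_LZ\in e(Z)\subseteq A$, so $Z\subseteq\overline A$. Thus $Z=\overline A$, and the next world listed may be any member of $e(Z)$. ∎

## 4 Inference Relations in $Log_A\mathbf G$

In the constructions below we assume $|U|\ge2$, since otherwise the theory $\{U\}$ suffices. Premises are non-empty subsets of $U$. The label of a constructed state is always its last subscript.

### 4.1 De Re Grading

**Theorem 4.1.** With either kind of kernel, every consistent theory induces a basic relation at every level. Conversely, every basic relation is induced, at all positive levels, by a theory consisting of a non-grading term and rules $\alpha\supset\mathbf G(\beta,d)$ with $\alpha,\beta$ non-grading.

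*Proof.* The first claim is Observation 2.1, with $U$ the set of worlds consistent with the theory.

For the second, choose pairwise incompatible satisfiable terms $h_Z$ over hidden atoms, one for each non-empty $Z\subseteq U$. Put $p_Z=c(Z)\wedge h_Z$. The theory consists of $U$ and the rules
$$Z\supset\mathbf G(p_Z,\,1+|U\setminus Z|),\qquad p_Z\supset\mathbf G(p_Z,\,1+|U|).$$

Add a premise $A$. In the first step the graded propositions are the $p_Z$ with $Z\supseteq A$, and $p_A$ has strictly the greatest grade. It is consistent with $\mathcal T$, so it survives. Every other graded $p_Z$ is eliminated by a kernel contained in $\{p_Z,p_A\}$. Thus $\mathcal F^1=F(\mathcal T\cup\{p_A\})$.

In the next step the graded propositions are the $p_Z$ with $Z\supseteq c(A)$. By the second rule, $p_A$ still has strictly the greatest grade, and it is supported through the first. So $\mathcal F^1$ is a fixed point. Its strongest visible member is $c(A)$. ∎

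### 4.2 De Dicto Grading with Absolute Kernels

We first show that the rules are necessary.

**Proposition 4.1.** With absolute kernels, every de dicto relation satisfies Or. It satisfies Exception if the theory has at most two grades, and Cautious Monotony if it has at most one.

*Proof.* If $X\subseteq A$, everything safe at $X$ is safe at $A$ by Lemma 2.1(c). This gives Or.

Suppose there are two grades, $c(B)\subseteq r(A)$, and some $s\in\Omega_{A\cap B}$ is retained at $A$. Lemma 2.1(b) gives $B\sqsubseteq_2A$, so $s$ lies in every proposition of grade 2 that is safe at $B$. Choose $t\ge_1s$ that is 1-maximal in $\Omega_B$. It lies in those propositions too, and by Lemma 2.1(a) it lies in the propositions of grade 1 that are safe at $B$. So its label is in $c(B)\subseteq r(A)$. But then $t\in\Omega_A$, and $t\ge_1s$ implies that $t$ is retained at $A$. This is a contradiction.

With one grade, $c(A)\subseteq X\subseteq A$ implies $A\sqsubseteq_1X\sqsubseteq_1A$ by Lemma 2.1(b). The safe propositions at $A$ and $X$ therefore coincide, and $c(X)=c(A)$. ∎

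The converses use *blocks*, which are pairwise disjoint sets of states, each carrying every label in $U$. Two blocks always form a minimal conflict. An unsafe block contributes no conclusions itself, but it can make other propositions unsafe.

**Lemma 4.1.** With absolute kernels, every basic relation satisfying Or and Exception is induced by a de dicto theory with two grades.

*Proof.* For each non-empty $A\subseteq U$, let $<_A$ be the order $L_{r(A)}$ of Lemma 3.1. Since $e=c$, we have $c(\overline{r(A)})\subseteq r(A)$. By Exception, the final segment $\overline{r(A)}$ misses $c(A)$. Hence, if $q_A$ is the last world of $c(A)$,
$$c(A)=\{z\in A:z\le_Aq_A\}.$$

The states form blocks $C_A=\{a_{A,z}:z\in U\}$ and $D_A=\{x_{A,z}:z\in U\}$. For $w\in U$, obtain $v_{A,w}$ from $\Omega$ by deleting

- the states $a_{A,z}$ with $z>_Aw$, and
- if $w<_Aq_A$, the states $x_{A,z}$ with $z\in A$.

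Give grade 1 to the blocks and to the sets $v_{A,w}$. Give grade 2 to $C=\bigcup_AC_A$. At any premise $X$, the set $C$ is safe and no block is.

We claim that $v=v_{A,w}$ is safe at $X$ iff both $v\cap C_A$ and $v\cap D_A$ meet $\Omega_X$. If one of them does not, $v$ lies in a minimal conflict.

For the other direction, let $Y\ni v$ be irredundant. It contains no other $v_{A,w'}$, since these sets are nested. It contains no block of another index, since such blocks are subsets of $v$. If $D_A\notin Y$, all members other than $v$ therefore include $C_A$. If $D_A\in Y$, irredundancy excludes $C_A$ and $C$, so all members other than $v$ include $D_A$. Thus $\bigcap Y$ includes $v\cap C_A$ or $v\cap D_A$, which proves the claim.

Let $m$ be the $<_A$-least world of $X$. By the claim, $v_{A,w}$ is safe iff $w\ge_Am$ and either $w\ge_Aq_A$ or $X\not\subseteq A$. So the labels retained in $C_A$ are
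$$\{m\}\ \text{ if }X\not\subseteq A,\qquad \{m\}\cup(X\cap c(A))\ \text{ if }X\subseteq A.$$
By admissibility and Or, these labels lie in $c(X)$. For $A=X$ they exhaust it. ∎

**Lemma 4.2.** With absolute kernels, every basic preferential relation is induced by a de dicto theory with one grade.

*Proof.* Let $(L_i)$ list all admissible orders, each twice. Use blocks $C_i=\{a_{i,z}:z\in U\}$, and obtain $v_{i,w}$ from $\Omega$ by deleting the $a_{i,z}$ with $z$ after $w$ in $L_i$. Give all these sets grade 1.

No block is safe. As in Lemma 4.1, $v_{i,w}$ is safe at $X$ iff $v_{i,w}\cap C_i$ meets $\Omega_X$. The retained labels are therefore the worlds $\min_{L_i}X$, all of which lie in $c(X)$.

Conversely, $c(\overline X)\subseteq X\subseteq\overline X$, so Cautious Monotony gives $c(X)\subseteq c(\overline X)=e(\overline X)$. By Lemma 3.1, each member of $c(X)$ is the minimum of $X$ in some admissible order. ∎

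**Lemma 4.3.** With absolute kernels, every basic relation satisfying Or is induced by a de dicto theory with three grades.

*Proof.* Fix an admissible order $<$. Use a block $C=\{a_w,b_w:w\in U\}$ and, for each $z\in U$, a block $D_z=\{x_{z,w}:w\in U\}$. The graded sets are:

- grade 3: the block $C$;
- grade 2: the blocks $D_z$ and, for each non-empty $Z\subseteq U$, the set
$$v_Z=\Omega\setminus\big(\{b_w:w\in r(Z)\}\cup\{x_{z,w}:z\in Z,\ w\ne z\}\big);$$
- grade 1: the sets $u_w=\Omega\setminus\{a_z:z>w\}$ for $w\in U$.

At a premise $X$, the block $C$ is safe and no $D_z$ is.

The set $v_Z$ is safe iff $Z\subseteq X$. Indeed, if $z\in Z\setminus X$, then $\{v_Z,D_z\}$ is a conflict. Suppose instead that $Z\subseteq X$, and let $Y\subseteq V_{\ge2}$ be irredundant with $v_Z\in Y$. If $Y$ contains no $D_z$, then $\bigcap Y$ contains every $a_w$. If it contains $D_z$, then $z\in Z$ and $Y$ contains no other block, so $x_{z,z}\in\bigcap Y$. In neither case is $Y$ a conflict.

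For $m=\min X$, the set $u_m$ is safe. An irredundant set containing it has no other $u_w$ and no $D_z$, so its intersection contains $a_m$.

The retained states are thus the $b_w$ with $w\in e(X)$, and possibly $a_m$. Since $e(X)=c(X)$ and $m\in c(X)$, their labels form $c(X)$. ∎

Proposition 4.1 and the three lemmas give the following.

**Theorem 4.2.** With absolute kernels, a basic relation is induced by a de dicto theory

1. with at most one grade iff it satisfies Or and Cautious Monotony;
2. with at most two grades iff it satisfies Or and Exception;
3. with any number of grades iff it satisfies Or, and then three grades suffice.

**Example 4.1.** Let $U=\{1,\dots,n\}$ and $c(A)=\{j\in A:j-1\notin A\}$. This relation satisfies Or.

For $n=3$ it satisfies Exception. Whenever $r(A)\ne\varnothing$ we have $c(A)=\{\min A\}$, and $c(B)\subseteq r(A)$ forces every member of $B$ to exceed $\min A$. It violates Cautious Monotony, since $c(U)=\{1\}$ and $c(\{1,3\})=\{1,3\}$.

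For $n=4$, Exception fails with $A=\{1,2,4\}$ and $B=\{2,3,4\}$. So the three classes in Theorem 4.2 are distinct.

### 4.3 De Dicto Grading with Relative Kernels

Kernels are relative throughout Sections 4.3 and 4.4. Safety is now determined by maximal states, and we may prescribe the orders.

**Lemma 4.4.** Let $\preceq_1\subseteq\dots\subseteq\preceq_g$ be partial orders on a finite labelled set $\Omega$. Let $V_1,\dots,V_g$ be disjoint families, where $V_d$ consists of $\preceq_d$-upward closed sets. Call $v\in V_d$ *active at $A$* if it contains all $\preceq_d$-maximal states of $\Omega_A$. Then some de dicto theory with at most $g$ grades and with states $\Omega\times\{0,1\}$ has $c(A)$ equal to the set of labels of the states of $\Omega_A$ lying in all active sets.

*Proof.* Give grade $d$ to $v\times\{0,1\}$ for each $v\in V_d$. Also give grade $d$ to $\{t:s\preceq_dt\}\times\{i\}$ for each $s\in\Omega$ and $i\in\{0,1\}$. The resulting preorder $\le_d$ consists of two incomparable copies of $\preceq_d$. By Lemma 2.1(a), a set of the first kind is safe iff $v$ is active. A set of the second kind misses one copy entirely, so it is never safe. ∎

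**Lemma 4.5.** Every core-determined relation is induced by a de dicto theory with one grade and at most $2^k+2$ hidden atoms.

*Proof.* Let $L$ range over the orders $L_B$ of Lemma 3.1, one for each $B\subseteq U$. These orders suffice to compute every $\overline B$, because each world outside $\overline B$ precedes all of $B$ in $L_B$. Also $\min_L\overline A=\min_LA$. Hence $\overline A=\overline{A'}$ iff $A$ and $A'$ have the same minimum in every $L$.

Take states $a_{L,w}$ and $b_{L,w}$, and put both below $a_{L,z}$ whenever $z$ precedes $w$ in $L$. The maximal states of $\Omega_A$ are the $a_{L,m}$ and $b_{L,m}$ with $m=\min_LA$. For every non-empty $Z$ with $Z=\overline Z$, let
$$v_Z=\{b_{L,w}:w=\min\nolimits_LZ\}\cup\{a_{L,w}:w\text{ precedes all of }r(Z)\text{ in }L\}.$$
Since $\min_LZ\in c(Z)$, this set is upward closed and contains every $a_{L,\min_LZ}$. It is therefore active at $A$ iff $A$ and $Z$ have the same minima, that is, iff $Z=\overline A$.

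Lemma 4.4 now gives a theory whose value at $A$ is $A\setminus\overline{r(Z)}$, where $Z=\overline A$. The set $\overline{r(Z)}$ is contained in $Z$, and its core is contained in $r(Z)$. By (K2) it misses $c(Z)$, so it equals $r(Z)$. The value at $A$ is thus $A\cap c(Z)$, which is $c(A)$ by (K1).

After doubling, each label has at most $4\cdot2^{2^k}$ states. ∎

With more grades we use a small set of states that identifies the premise. A higher grade will keep these states from being retained.

**Lemma 4.6.** There is a labelled partial order $\Delta$, with $2k+1$ states for each label in $U$, and upward closed sets $\Delta_Z$ with the following property. For non-empty $A,Z\subseteq U$, the set $\Delta_Z$ contains all states maximal among those labelled in $A$ iff $A=Z$.

*Proof.* View worlds as binary strings of length $k$. For each $w\in U$ take an isolated state $x_w$. Also take a state $y_{\sigma,w}$ for each of the $2k$ strings $\sigma$ obtained by appending one bit to a proper prefix of $w$. Put $y_{\sigma,w}$ below $y_{\sigma,w'}$ when $w'$ extends $\sigma$ and $w$ does not. Let
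$$\Delta_Z=\{x_w:w\in Z\}\cup\{y_{\sigma,w}:w\text{ extends }\sigma\text{, or no member of }Z\text{ does}\}.$$
This set is upward closed, and it contains the maximal states when $A=Z$.

If $w\in A\setminus Z$, it omits the maximal state $x_w$. If $z\in Z\setminus A$, let $\sigma$ be the shortest prefix of $z$ that no member of $A$ extends. Some $w\in A$ extends $\sigma$ without its last bit. Then $y_{\sigma,w}$ is maximal and lies outside $\Delta_Z$. ∎

**Lemma 4.7.** Every coherent relation is induced by a de dicto theory with two grades and at most $2(2^k+2k+2)$ states per label. It is also induced by one with three grades and at most $4k+6$ states per label.

*Proof.* Number $U$ as $1,\dots,n$ along an admissible order. For a premise $A$, put $m=\min A$, so that $m\in c(A)$. Both constructions use Lemma 4.4.

*Two grades.* Take the states of $\Delta$, states $a_j,b_j$ for $j\in U$, and states $f_{i,j}$ for $i<j$. The order $\preceq_1$ is generated by the order of $\Delta$ and by
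$$a_{j+1}\prec a_j,\qquad f_{i,j}\prec a_i.$$
To generate $\preceq_2$, add $b_{j+1}\prec a_j$, and put every $f_{i,j}$ and every state of $\Delta$ below $a_n$.

The family $V_2$ consists of the sets
$$p_i=\{a_1,\dots,a_n,b_i\}\cup\{f_{i,j}:j>i\}.$$
They are $\preceq_2$-upward closed. The $\preceq_2$-maximal states of $\Omega_A$ are $a_m$ and $b_m$, so $p_m$ alone is active.

For each non-empty $Z$, with $i=\min Z$, the family $V_1$ contains
$$v_Z=\Delta_Z\cup\{b_1,\dots,b_n\}\cup\{a_1,\dots,a_i\}\cup\{f_{l,j}:l<i\}\cup\{f_{i,j}:j\in c(Z),\ j>i\}.$$
This set is $\preceq_1$-upward closed. Outside $\Delta$, the $\preceq_1$-maximal states of $\Omega_A$ are $a_m$ and the states $b_j$ and $f_{l,j}$ with $j\in A$ and $l<m$. All of these lie in $v_A$. By Lemma 4.6, $v_A$ alone is active.

The set $\Omega_A\cap p_m\cap v_A$ consists of $a_m$, $b_m$ and the $f_{m,j}$ with $j\in c(A)\setminus\{m\}$. Its labels form $c(A)$.

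*Three grades.* Take the states of $\Delta$ and states $a_j,b_j$ for $j\in U$.

- Let $\preceq_1$ be generated by $a_{j+1}\prec a_j$ alone. The family $V_1$ consists of the sets $\Omega\setminus\{a_j:j>i\}$ for $i\in U$. Such a set is active iff $i\ge m$.
- For $\preceq_2$, add the order of $\Delta$ and put each $b_j$ below $a_n$. The family $V_2$ consists of the sets $\Delta_Z\cup\{a_1,\dots,a_n\}\cup\{b_j:j\in c(Z)\}$. Such a set is active iff $Z=A$.
- For $\preceq_3$, also put $\Delta$ below $a_n$. The only member of $V_3$ is $\Omega\setminus\Delta$, and it is always active.

The states of $\Omega_A$ in all active sets are $a_m$ and the $b_j$ with $j\in c(A)$. In both constructions, counting the states and doubling gives the stated bound. ∎

**Theorem 4.3.** With relative kernels, a basic relation is induced by a de dicto theory

1. with at most one grade iff it is core-determined;
2. with any number of grades iff it is coherent, and then two grades suffice.

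*Proof.* Sufficiency is given by Lemmas 4.5 and 4.7. For necessity, Lemma 2.1(b) shows that $Z\sqsubseteq_ge(Z)$, and in particular that $e(Z)\neq\varnothing$.

Now suppose there is one grade. If $e(Z)\subseteq A\subseteq Z$, then $A$ and $Z$ have the same safe propositions by Lemma 2.1(c). This gives (K1). If $A\subseteq Z$ and $s\in\Omega_A$ is retained at $Z$, some state $t\ge_1s$ is labelled in $e(A)$. It too is retained at $Z$, which gives (K2). ∎

The two classes differ: Example 4.1 with $n=3$ is coherent and violates (K1).

**Example 4.2.** Restricted to one individual, the de re rules in Example 2.2 of [1] are
$$Penguin\supset Bird,\qquad Bird\supset\mathbf G(Flies,5),\qquad Penguin\supset\mathbf G(\neg Flies,10).$$
Let $Z$ consist of three worlds: a flying penguin, a flightless penguin, and a flightless bird that is not a penguin.

At level 1 the premise $Z$ triggers only the first grading, so both flightless worlds are rejected. The stronger premise $Penguin$ rejects the flying penguin. Hence $e(Z)=\varnothing$. By Theorems 4.2 and 4.3, no de dicto theory induces this relation under either reading of kernels, whatever its grades and hidden atoms.

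### 4.4 The Number of Hidden Atoms

Let $H_g(k)$ be the least $h$ such that every relation on $k$ visible atoms induced by a de dicto theory with at most $g$ grades is induced by such a theory with at most $h$ hidden atoms.

**Theorem 4.4.** With relative kernels and $k\ge3$,
$$2^k-k-2\le H_1(k)\le2^k+2,\qquad k\le H_2(k)\le k+2,$$
and for every $g\ge3$,
$$\log_2k-\log_2g-3\le H_g(k)\le\log_2k+4.$$

*Proof.* The upper bounds follow from Lemmas 4.5 and 4.7, since $2(2^k+2k+2)\le2^{k+2}$ and $4k+6\le8k$.

For the lower bounds, take $U=W$ and $N=2^k$. In each case we define a relation and consider any theory inducing it with the permitted number of grades and $h$ hidden atoms. Each label then has at most $2^h$ states.

*One grade.* Write $W=R\cup\{w,z\}$ with $|R|=2q=N-2$. If $|A\cap R|>q$, reject whichever of $w,z$ belong to $A$. Otherwise reject $z$ if both belong to $A$, and reject nothing if they do not. This relation satisfies Or and Cautious Monotony, so it is core-determined.

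Let $B\subseteq R$ have size $q$. The world $z$ is rejected at $B\cup\{w,z\}$ but not at $B\cup\{z\}$, so these premises have different safe propositions. By Lemma 2.1(c), some state $s_B$ labelled $w$ is maximal in $\Omega_{B\cup\{w,z\}}$.

If $s_B=s_{B'}$ for $B\ne B'$, this state is maximal, and hence retained, at $B\cup B'\cup\{w,z\}$. But $w$ is rejected there. The states $s_B$ are therefore distinct, and
$$2^h\ge\binom{2q}{q}\ge\frac{2^{2q}}{2q+1}\ge2^{N-2-k}.$$

*Two grades.* Write $W=\{1,\dots,N\}$. For $i\le N-2$, let $A_i=\{i,\dots,N\}$ and $c(A_i)=\{i,N\}$. For every other premise let $c(A)=\{\min A\}$. This relation is coherent.

By Lemma 2.1(b), $\{j\}\sqsubseteq_2\{i\}$ whenever $i<j$. So $A_i$ and $\{i,N\}$ have the same safe propositions of grade 2. Choose a state $s_i$ labelled $N$ that is retained at $A_i$. A state $t\ge_1s_i$ that is 1-maximal in $\Omega_{\{i,N\}}$ is then retained at $\{i,N\}$, so it has label $i$.

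On the other hand, no state $t\ge_1s_i$ has a label strictly between $i$ and $N$, since it would be retained at $A_i$. Hence $s_1,\dots,s_{N-2}$ are distinct. This gives $2^h\ge N-2>N/2$, and so $h\ge k$.

*Any number $g$ of grades.* Write $W=R\cup\{w\}$ with $|R|=N-1$. For $B\subseteq R$, reject $w$ at $B\cup\{w\}$ iff $|B|$ is even and positive. Reject nothing else. Any order ending in $w$ is admissible, so this relation is coherent.

For a state $s$ and a grade $d$, let $D(s,d)$ be the set of labels in $R$ of the states strictly above $s$ in $\le_d$. Suppose $|B|$ is odd and $z\in R\setminus B$. Some proposition is safe at $B\cup\{w,z\}$ and unsafe at $B\cup\{w\}$. By Lemma 2.1(a), there are a grade $d$ and a state $s$ that is $d$-maximal in $\Omega_{B\cup\{w\}}$ but not in $\Omega_{B\cup\{w,z\}}$. Thus $D(s,d)$ contains $z$ and misses $B$.

Order $R$ uniformly at random. Let $E(s,d,j)$ be the event that the first member of $D(s,d)$ is in position $j+1$, and that the label of $s$ is either $w$ or in one of the first $j$ positions. By the preceding paragraph, for every odd $j\le N-3$ some event $E(s,d,j)$ occurs.

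Fix $(s,d)$, and let $\pi_j$ be the probability that the first member of $D(s,d)$ is in position $j+1$ and the label of $s$ is in position 1. If this label lies in $R$, symmetry among the first $j$ positions gives $\Pr E(s,d,j)=j\pi_j$. Hence
$$\sum_{j\ge1}\frac{\Pr E(s,d,j)}{j}=\sum_{j\ge1}\pi_j\le\frac1{|R|}.$$
If the label is $w$, the left-hand sum is at most 1, because the events are disjoint.

There are at most $g2^h|R|$ pairs $(s,d)$ of the first kind and $g2^h$ of the second. Summing over all pairs gives
$$2g\,2^h\ \ge\sum_{\substack{j\le N-3\\ j\text{ odd}}}\frac1j\ \ge\ \frac12\ln(N-1)\ \ge\ \frac k4 .$$
Therefore $h\ge\log_2k-\log_2g-3$. ∎

## 5 Conclusion

For finite propositional theories under the free valuation, with hidden atoms allowed, unnested de dicto grading reaches its full expressive power with three grades if kernels are absolute, and with two if they are relative. De re grading is strictly stronger, which supports the remark in [1] that it is an advantage of the logic. With relative kernels, however, the relations it adds are exactly the incoherent ones, and the standard penguin theory already induces one of these at level 1.

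We have not classified theories with unconditional nested grading chains, or theories over infinite languages. The lower bound of Theorem 4.4 also becomes trivial once the number of grades reaches $k$. How many hidden atoms are needed when the number of grades is unrestricted remains open.
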